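# Entrywise Bounds for Ranking under Adaptive Matchmaking: The Exact Price of Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately individual skills can be estimated in the Bradley–Terry–Luce model when every comparison may be chosen after seeing the earlier outcomes. Such data arise in online games, adaptive testing, and leaderboards for language models. Let $n$ be the number of players and $\lambda$ the algebraic connectivity of the Fisher-weighted comparison graph. For fixed schedules, the benchmark entrywise error is $\sqrt{\log(n)/\lambda}$. For adaptive schedules, self-normalized confidence sets lose a factor of order $\sqrt n$. We show that the true loss is a factor $\log n$. First, under any matchmaking rule, the ordinary maximum likelihood estimator has entrywise error $O(\log^{3/2}(n)/\sqrt\lambda)$. This bound holds at all times simultaneously, has a sub-Gaussian tail, covers multiway comparisons, and does not depend on the number of games. Second, we construct a deterministic matchmaking rule under which no estimator does better, even if it knows the rule. Uniform consistency over all rules is therefore possible exactly when $\lambda/\log^3 n\to\infty$. The two bounds also match in every normalized $\ell_p$ norm. The construction further shows that error bars based on effective resistance can fail by a polynomial factor for every estimator.

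**Keywords:** Bradley–Terry–Luce model; adaptive data collection; entrywise error; minimax lower bound

## 1. Introduction

The Bradley–Terry–Luce (BTL) model [1, 2] is a standard tool for inferring the skills of $n$ players from the results of games between them. It is used in sports, psychometrics, and the evaluation of language models [3]. A ranking is reliable only if every skill is estimated well, so much of the recent theory concerns the entrywise error. For pairs sampled uniformly at random, the optimal entrywise error is of order $\sqrt{\log(n)/\lambda}$, where $\lambda$ is the algebraic connectivity of the comparison graph [4, 5, 6].

This theory treats the outcomes as independent given the comparison graph. In practice, the graph is often built from the outcomes. Swiss tournaments pair players with equal scores, game servers pair players with similar ratings, and adaptive tests select each question from the previous answers. Conditioning on the graph then biases the noise. Leave-one-out arguments also break down, since changing one player's results can change everyone's later opponents.

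The general tool for adaptively collected data is the self-normalized confidence ellipsoid [7, 8, 9]. After $t$ games, it gives an entrywise bound of order $\sqrt{n\log(t)/\lambda}$ at best. For general linear models, a loss that is polynomial in the dimension is unavoidable [10, 11]. This leaves open whether adaptive matchmaking is harmless for ranking, costs a polynomial factor, or lies in between.

We answer this question up to universal constants.

### 1.1 Our Contributions

We prove an upper bound for the maximum likelihood estimator (MLE) and a matching lower bound for all estimators.

- **All-time entrywise bound.** Under any matchmaking rule, the MLE has entrywise error $O\big((\log^{3/2}n+\sqrt{\log(1/\delta)})/\sqrt\lambda\big)$ with probability $1-\delta$ (Theorem 1). It needs no regularization, no reweighting, and no knowledge of the rule. The proof has two ingredients.
  - **Truncation by rank.** We sort the errors and bound the drop between ranks $s$ and $2s$. This uses a test vector supported on fewer than $2s$ players, so the cost of the union bound is proportional to $s$ rather than $n$.
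  - **Rounding the gaps.** We round down the gaps between consecutive sorted errors. The resulting test vector lies in a fixed finite set and preserves the monotonicity that the proof needs. No discretization error accumulates over the games.

- **Matching lower bound.** We give a matchmaking rule, modeled on adaptive testing, under which every estimator has entrywise error $\Omega(\log^{3/2}(n)/\sqrt\lambda)$ (Theorem 2). The rule makes almost every game look like a fair coin toss, while still producing a well-connected graph. We prove the connectivity through a Bayesian Cramér–Rao inequality: the rule cannot learn skills quickly, so it must schedule many games between players of different skill.

### 1.2 Related Work

We group earlier work by whether the schedule may depend on the outcomes.

**Fixed schedules.** Entrywise consistency of the MLE goes back to Simons and Yao [12], and sharp rates for Erdős–Rényi graphs appear in [4, 5, 6]. General graphs are treated in [13, 14, 15], with [14, 15] working in terms of effective resistances. Semi-random adversaries that modify the comparison graph are studied in [16, 17]. Closest to Theorem 1 is the work of Yang and Ma [18], who give entrywise guarantees on general graphs that are monotone under the addition of comparisons. We are not aware of an earlier bound with polylogarithmic dependence on $n$ when all comparisons are adaptive, or of an entrywise lower bound that separates adaptive from fixed schedules.

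**Adaptive schedules.** The study of regression with adaptive designs includes the consistency theory of Lai and Wei [19] and the confidence sets of [7, 8, 9]. Active ranking [20] is a different problem, because there the learner designs the schedule. The Elo algorithm has been analyzed for outcome-independent pairings [21], and the variance of its ratings under rating-based matching is studied in [22]. Our lower bound concerns the information in the data and applies to every algorithm.

**Origins of the techniques.** Bounding a maximum by testing against truncations is the method of De Giorgi and Stampacchia [23]. A related level-set argument for the BTL model appears in [12]. Choosing queries on which the current estimate predicts no signal is an idea from lower bounds for adaptive regression [10]. Our rule implements it through Bayesian adaptive testing [24]. Lemma 7 is a discrete inequality of van Trees type, proved with the Chapman–Robbins bound [25]. An analogue for Gaussian channels appears in [26].

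### 1.3 Outline and Notation

Section 2 states the model and the two theorems. Section 3 reduces them to a series of lemmas, and Section 4 discusses the scope of the arguments. Complete proofs are in the appendices.

We write $\sigma(x)=1/(1+e^{-x})$ and $\operatorname{osc}(v)=\max_i v_i-\min_i v_i$. Logarithms are natural unless a base is shown. Skills are identifiable only up to a common shift, so we measure errors by
$$
\|v\|_{[p]}=\min_{x\in\mathbb R}\Big(\frac1n\sum_{i=1}^n|v_i-x|^p\Big)^{1/p},\qquad \|v\|_{[\infty]}=\frac12\operatorname{osc}(v).
$$
For a graph Laplacian $L$, $\lambda_2(L)$ is its second smallest eigenvalue. The effective resistance between $i$ and $j$ is $R_{ij}(L)=\sup_f (f_i-f_j)^2/f^\top Lf$, the supremum being over nonconstant $f$.

## 2. Problem Formulation and Results

There are $n\ge2$ players with unknown skills $\theta^*\in\mathbb R^n$. In game $k\ge1$, a set $S_k\subseteq\{1,\dots,n\}$ of players competes and a winner $y_k\in S_k$ is observed. Define
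$$
p_{k,i}(\theta)=\frac{e^{\theta_i}}{\sum_{j\in S_k}e^{\theta_j}},\qquad i\in S_k .
$$
Our only assumption is that each game follows the model once its participants have been chosen.

**Assumption 1.** There is a filtration $(\mathcal F_k)_{k\ge0}$ such that $S_k$ is $\mathcal F_{k-1}$-measurable, $y_k$ is $\mathcal F_k$-measurable, and $\mathbb P(y_k=i\mid\mathcal F_{k-1})=p_{k,i}(\theta^*)$ for $i\in S_k$.

The matchmaker may thus use all past outcomes, private randomness, and $\theta^*$ itself. When $S_k=\{i,j\}$, player $i$ wins with probability $\sigma(\theta_i^*-\theta_j^*)$. Plackett–Luce rankings are also covered, since such a ranking is a sequence of choices from shrinking sets.

For $f\in\mathbb R^n$, let $E_{k,\theta}f$ and $\operatorname{Var}_{k,\theta}f$ be the mean and variance of $f_i$ when $i$ is drawn from $p_k(\theta)$. The negative log-likelihood and its Hessian $L_t(\theta)$ are given by
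$$
\ell_t(\theta)=-\sum_{k=1}^t\log p_{k,y_k}(\theta),\qquad f^\top L_t(\theta)f=\sum_{k=1}^t\operatorname{Var}_{k,\theta}f .
$$
The matrix $L_t(\theta)$ is a graph Laplacian. A game between two players $i$ and $j$ contributes an edge of weight $\sigma'(\theta_i-\theta_j)$, and this weight lies in $[1/6,1/4]$ when $|\theta_i-\theta_j|\le1$. An MLE $\hat\theta_t$ is a minimizer of $\ell_t$ over $\mathbb R^n$.

### 2.1 Upper Bound

Our first result controls the MLE along the whole sequence of games.

**Theorem 1.** *Suppose Assumption 1 holds. Fix $\delta\in(0,1)$ and $\lambda\ge192\log(n/\delta)$. With probability at least $1-\delta$, the following statements hold for all $t\ge1$.*

*(a) If $\lambda_2(L_t(\theta^*))\ge\lambda$, then $\hat\theta_t$ exists, is unique up to a shift, and satisfies*
$$
\|\hat\theta_t-\theta^*\|_{[p]}\le 40\,\frac{\min\{2p,\log n\}\sqrt{\log n}+\sqrt{\log(1/\delta)}}{\sqrt\lambda}\qquad\text{for all }p\in[1,\infty]. \tag{1}
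$$

*(b) If $\hat\theta_t$ exists and $\lambda_2(L_t(\hat\theta_t))\ge\lambda$, then (1) also holds.*

The proof is outlined in Section 3.1 and given in Appendix A. No bound on $\theta^*$ is assumed. The skills enter only through the Fisher information.

**Remark 1 (A computable confidence sequence).** Apply part (b) with $(2^j,\delta/j^2)$ in place of $(\lambda,\delta)$, for every $j\ge2$ with $2^j\ge192\log(nj^2/\delta)$. A union bound gives the following with probability at least $1-\delta$. At every time at which $\hat\theta_t$ exists and $j=\lfloor\log_2\lambda_2(L_t(\hat\theta_t))\rfloor$ is such an index,
$$
\|\hat\theta_t-\theta^*\|_{[\infty]}\le 40\cdot2^{-j/2}\Big(\log^{3/2}n+\sqrt{\log(j^2/\delta)}\Big).
$$
The right side depends only on the data, and the bound remains valid under optional stopping.

**Remark 2 (Adversaries that see the outcomes).** Suppose $\operatorname{osc}(\theta^*)\le1$ and the data include $m$ games between independent uniform pairs, where $m$ exceeds a large constant times $n\log n$. By the matrix Chernoff bound in Appendix C, these games alone give $\lambda_2\ge m/(6n)$ with probability at least $1-ne^{-m/(8n)}$. Further games cannot decrease $\lambda_2$. The MLE therefore has entrywise error $O(\sqrt{n\log^3(n)/m})$, however many adaptively chosen games are added. It need not be told which games were uniform.

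### 2.2 Lower Bound

Our second result shows that the dependence on $n$, $p$ and $\lambda$ in (1) is optimal.

**Theorem 2.** *There are constants $\mathfrak c>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $\lambda\ge\log^3n$, there is a deterministic rule that schedules a fixed number $T$ of two-player games, using only $n$, $\lambda$ and the past outcomes.*

*Call $\theta^*\in[0,1]^n$ admissible if, under this rule, $\lambda_2(L_T(\theta^*))\ge\lambda$ with probability at least $0.99$. For every estimator $\tilde\theta$ and every $p\in[1,\infty]$, each of the following events has probability at least $1/3$ under some admissible $\theta^*$, which may depend on the event.*

*(a) $\|\tilde\theta-\theta^*\|_{[p]}\ge\mathfrak c\min\{p,\log n\}\sqrt{\log(n)/\lambda}$.*

*(b) The player ranked first by $\tilde\theta$ has skill at most $\max_i\theta_i^*-\mathfrak c\log^{3/2}(n)/\sqrt\lambda$.*

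*(c) $|(\tilde\theta_1-\tilde\theta_2)-(\theta_1^*-\theta_2^*)|\ge n^{1/3}\sqrt{R_{12}(L_T(\theta^*))}$.*

The rule is described in Section 3.2, and the proof is in Appendix B. The estimator may be randomized and may depend on the rule.

**Remark 3 (The price of adaptivity).** For any fixed schedule with skills in $[0,1]$, Theorem 1 of [14] gives entrywise error $O(\sqrt{\log(n)/\lambda})$ once $\lambda$ exceeds a large constant times $n^2\log n$. To check its hypothesis, note that all resistances are at most $2/\lambda$ and that a unit electrical flow has $\ell_1$ norm at most $n$. This order is optimal on the complete graph [4]. In this range, adaptivity therefore costs exactly a factor of order $\log n$.

**Remark 4 (The consistency threshold).** Theorem 1 gives entrywise consistency under every rule when $\lambda/\log^3n\to\infty$. Theorem 2, applied with $\max\{\lambda,\log^3n\}$, shows that this condition is necessary. For Erdős–Rényi schedules, $\lambda/\log n\to\infty$ is enough [5, 6].

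**Remark 5 (Resistance versus connectivity).** For a fixed schedule, $R_{ij}$ is the Cramér–Rao variance of a skill difference, and it governs the error of the MLE [14]. Part (c) shows that no estimator has such a guarantee under adaptive matchmaking, even up to polylogarithmic factors. Guarantees in terms of $\lambda_2$ lose only one logarithm.

## 3. Proof Outline

### 3.1 Upper Bound

For each integer $1\le s\le n/2$, define
$$
\Lambda_s=6s\log n+\log(1/\delta),\qquad h_s=\sqrt{\frac{32\Lambda_s}{s\lambda}} .
$$
The condition on $\lambda$ gives $h_s\le1$. Let $\mathcal N_s$ consist of the vectors $\pm f$, where $f\in\{0,h_s/n,2h_s/n,\dots,h_s\}^n$ has at most $2s-1$ nonzero entries. The noise in direction $f$ is
$$
M_t(f)=\sum_{k=1}^t\big(f_{y_k}-E_{k,\theta^*}f\big).
$$
The first lemma is the only probabilistic step.

**Lemma 3.** *There is an event $\mathcal G$ of probability at least $1-\delta$ on which*
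$$
M_t(f)<\tfrac14 f^\top L_t(\theta^*)f+4\Lambda_s\qquad\text{for all } t\ge1,\ s\le n/2,\ f\in\mathcal N_s .
$$

Write $v_{(1)}\ge\dots\ge v_{(n)}$ for the sorted entries of $v$. Put $\mu=\lfloor n/2\rfloor+1$ and $s^+=\min\{2s,\mu\}$. We call $u\in\mathbb R^n$ *flat* if
$$
v_{(s)}-v_{(s^+)}<2h_s\qquad\text{for both }v\in\{u,-u\}\text{ and all }1\le s\le n/2 .
$$
A flat vector is small, and any other vector has a useful test direction.

**Lemma 4.** *Let $u\in\mathbb R^n$.*

*(a) If $u$ is flat, then $\|u\|_{[p]}$ is at most the right side of (1) for every $p\in[1,\infty]$.*

*(b) If $u$ is not flat, there are $s\le n/2$ and $f\in\mathcal N_s$ such that $f_i-f_j$ lies between $0$ and $u_i-u_j$ for all $i,j$, and*
$$
\min_{x\in\mathbb R}\sum_i(f_i-x)^2\ge \frac{sh_s^2}{2} .
$$

Moving against this direction improves the likelihood.

**Lemma 5.** *Suppose $\mathcal G$ occurs, $u=\theta-\theta^*$ is not flat, and $\max\{\lambda_2(L_t(\theta^*)),\lambda_2(L_t(\theta))\}\ge\lambda$. Then the vector $f$ from Lemma 4(b) satisfies $f^\top\nabla\ell_t(\theta)>0$.*

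The gradient vanishes at the MLE, so its error must be flat. The same lemma, applied to a constrained minimizer, shows that the MLE exists.

### 3.2 Lower Bound

Throughout this part $n$ is large, and every $o(1)$ term is uniform in $\lambda\ge\log^3n$. Define
$$
K=\lfloor n^{0.2}\rfloor,\qquad r=\lfloor n^{0.52}\rfloor,\qquad J=\frac{\log n}{50},\qquad \lambda_*=1500\lambda,
$$
$$
a=\sqrt{J/\lambda_*},\qquad D=Ja,\qquad \Delta=D/K,\qquad m=\lceil\lambda_*\rceil,\qquad N=\Big\lceil\frac{144\log n}{\Delta^2}\Big\rceil .
$$
Then $D\le1$ and $m\le N$. Let $\pi$ be the distribution on $\{0,\dots,K\}$ with $\pi_z\propto e^{-Jz/K}$. Its smallest mass satisfies
$$
\pi_{\min}\ge \frac{e^{-J}}{K+1}\ge \frac{n^{-0.22}}{2}. \tag{2}
$$

**The players.** There are four kinds.

- There are $Kr+1$ *anchors*, indexed by $j=0,\dots,Kr$. Anchor $j$ has nominal skill $x_j=j\Delta/r$. Anchor $zr$ is called *hub $z$*. Hubs $K$ and $0$ are players $1$ and $2$ in Theorem 2(c).
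- Each anchor that is not a hub has its own *helper*.
- There is one *reference player*.
- The remaining $n'\ge n/2$ players are *probes*.

Probes and helpers are together called *candidates*.

**The two hypotheses.** Under both, the reference player has skill $D/2$. Under $\mathbb P_0$, everyone else has skill $0$. We denote this skill vector by $\theta^0$.

Under $\mathbb P_1$, each anchor has its nominal skill. Candidate $i$ has skill $Z_i\Delta$, where the *classes* $Z_i$ are independent. For a probe, $Z_i\sim\pi$. For the helper of an anchor $j$ with $z\Delta<x_j<(z+1)\Delta$, the class takes values in $\{z,z+1\}$, with probabilities chosen so that
$$
\mathbb E_1\,\sigma(Z_i\Delta-x_j)=1/2 . \tag{3}
$$
This is possible because the two values of $\sigma$ lie on opposite sides of $1/2$.

**The rule.** Players are processed in a fixed order within each phase, and ties are broken by index. All posteriors and likelihoods are computed in the model $\mathbb P_1$, so the rule is a function of the outcomes alone.

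1. Each helper plays $m$ games against its anchor. The reference player plays $m$ games against hub $0$.
2. Each candidate plays $N$ games. Each opponent is the anchor against which the candidate's current posterior probability of winning is closest to $1/2$.
3. Each candidate $i$ plays $N$ games against hub $\hat Z_i$, where $\hat Z_i\in\{0,\dots,K\}$ maximizes the likelihood of its Phase 2 outcomes.

The outcomes reveal almost nothing about which hypothesis is true.

**Lemma 6.** *We have $\mathbb P_1(\hat Z_i=Z_i\text{ for all candidates }i)=1-o(1)$. The laws of the outcomes under $\mathbb P_0$ and $\mathbb P_1$ have total variation distance $o(1)$.*

It remains to show that the graph is well connected. The next lemma limits how quickly the rule can locate a probe.

**Lemma 7.** *Let $i$ be a probe, let $k\ge0$ satisfy $k\Delta^2\le1$, and let $Y$ be a function of the first $k$ outcomes of this probe. For every $\phi\in\mathbb R^{K+1}$,*
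$$
\mathbb E_1(Y-\phi_{Z_i})^2\ge\frac{\operatorname{Var}_\pi(\phi)}{1+4ka^2}.
$$

We apply this with $\phi$ equal to the values of a test vector on the hubs, and $Y$ equal to its value at the next opponent. Summing over $k$ gives a harmonic series of order $\log(n)/a^2$. Let $\mathcal L$ be the Laplacian that assigns weight one to each game.

**Lemma 8.** *Under both $\mathbb P_0$ and $\mathbb P_1$, the event*
$$
\mathcal H=\Big\{\lambda_2(\mathcal L)\ge\frac{\lambda_*}{250}\ \text{ and }\ R_{12}(\mathcal L)\le\frac{160}{n^{0.78}\lambda_*}\Big\}
$$
*has probability $1-o(1)$.*

The exponent $3/2$ thus has two sources. The harmonic series allows the typical skill $a$ to be of order $\sqrt{\log(n)/\lambda}$. The exponential tail of $\pi$ makes the largest skill $D$ greater by a further factor of order $\log n$.

## 4. Conclusions and Generalizability of Techniques

Under arbitrary adaptive matchmaking, the optimal entrywise error in the BTL model is of order $\log^{3/2}(n)/\sqrt\lambda$, and the ordinary MLE attains it. Two directions remain open.

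- **Other models.** The upper bound avoids a polynomial loss because a monotone truncation of the error is a valid test direction. Other estimating equations with a maximum principle share this property, so the argument may extend to them.
- **Restricted matchmakers.** Theorem 2 concerns a worst-case rule, and our value of $n_0$ is very large. We do not know whether the extra logarithm is necessary in the setting of Remark 2, where uniformly sampled games supply the connectivity.

## Appendix A. Proofs for the upper bound (Theorem 1)

### A.1 Proof of Lemma 3

Fix $f\in\mathcal N_s$, so that $\operatorname{osc}(f)\le h_s\le1$. Given $\mathcal F_{k-1}$, the increment $\zeta_k=f_{y_k}-E_{k,\theta^*}f$ has mean zero and variance $\operatorname{Var}_{k,\theta^*}f$. It also satisfies $|\zeta_k|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$
\mathbb E\big[e^{\zeta_k/4}\mid\mathcal F_{k-1}\big]\le\exp\big(\tfrac1{16}\operatorname{Var}_{k,\theta^*}f\big).
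$$
Hence $\exp\big(\frac14M_t(f)-\frac1{16}f^\top L_t(\theta^*)f\big)$ is a nonnegative supermartingale that starts at $1$. By Ville's inequality, it ever reaches $e^{\Lambda_s}$ with probability at most $e^{-\Lambda_s}=\delta n^{-6s}$.

An element of $\mathcal N_s$ is specified by a sign and a list of $2s-1$ items. Each item is either blank or a pair consisting of an index and a nonzero value. Thus
$$
|\mathcal N_s|\le2(n^2+1)^{2s-1}\le n^{6s-2}.
$$
A union bound over $f\in\mathcal N_s$ and $s\le n/2$ proves the lemma. ∎

### A.2 Proof of Lemma 4

For part (a), fix $i\le n/2$ and $v\in\{u,-u\}$. Add the flatness inequalities for $s=i,2i,4i,\dots$, continuing while $s\le n/2$. There are at most $\log_2(n/i)$ terms, and they telescope to $v_{(i)}-v_{(\mu)}$. We have
$$
h_s\le\sqrt{\frac{192\log n}{\lambda}}+\sqrt{\frac{32\log(1/\delta)}{s\lambda}} .
$$
Both $2\sqrt{192}/\log2$ and $2\sqrt{32}/(1-2^{-1/2})$ are less than $40$, so
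$$
v_{(i)}-v_{(\mu)}\le H_i:=40\,\frac{\log(n/i)\sqrt{\log n}+\sqrt{\log(1/\delta)}}{\sqrt\lambda}.
$$
For $v=-u$ this reads $u_{(n+1-\mu)}-u_{(n+1-i)}\le H_i$. Since $n+1-\mu\le\mu$, we have $u_{(n+1-\mu)}\ge u_{(\mu)}$. The two cases together give
$$
|u_{(l)}-u_{(\mu)}|\le H_{\min\{l,\,n+1-l\}}\qquad\text{for all }1\le l\le n .
$$
Now $\log(n/i)\le\log n$, and for finite $p\ge1$,
$$
\frac2n\sum_{i=1}^n\log^p(n/i)\le2\int_0^1\log^p(1/x)\,dx=2\Gamma(p+1)\le(2p)^p .
$$
Part (a) follows from Minkowski's inequality.

For part (b), suppose $u_{(s)}-u_{(s^+)}\ge2h_s$. If flatness fails for $-u$ instead, apply the construction below to $-u$ and negate the result.

Fix an ordering of the players by decreasing $u_i$, and let $U_l$ be the set of the first $l$ players. Put $g_l=u_{(l)}-u_{(l+1)}$. Then
$$
\sum_{l=s}^{s^+-1}\lfloor ng_l/h_s\rfloor\ge2n-n=n .
$$
We can therefore choose integers $0\le b_l\le ng_l/h_s$, for $s\le l<s^+$, whose sum is $n$. Define
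$$
f=\frac{h_s}{n}\sum_{l=s}^{s^+-1}b_l\mathbf 1_{U_l}.
$$
Along the ordering, $f$ decreases at step $l$ by an amount in $[0,g_l]$. Hence $f_i-f_j$ lies between $0$ and $u_i-u_j$ for all $i,j$.

The vector $f$ equals $h_s$ on $U_s$. Its support has size at most $s^+-1\le\min\{2s-1,n/2\}$, so $f\in\mathcal N_s$. By Cauchy–Schwarz on the support,
$$
\min_x\sum_i(f_i-x)^2=\|f\|_2^2-\frac1n\Big(\sum_if_i\Big)^2\ge\frac12\|f\|_2^2\ge\frac{sh_s^2}{2}. \qquad ∎
$$

### A.3 Proof of Lemma 5

Fix a game $k$. For any $\vartheta,v\in\mathbb R^n$, differentiation gives
$$
\frac{d}{d\tau}E_{k,\vartheta+\tau v}f=\frac12\sum_{i,j\in S_k}p_{k,i}(\vartheta+\tau v)\,p_{k,j}(\vartheta+\tau v)\,(f_i-f_j)(v_i-v_j).
$$
For $v=u-f$, every summand is nonnegative by Lemma 4(b). For $v=f$, the derivative equals $\operatorname{Var}_{k,\vartheta+\tau f}f$.

Since $\operatorname{osc}(f)\le1$, we have $p_{k,i}(\vartheta+\tau f)\ge e^{-|\tau|}p_{k,i}(\vartheta)$. A variance is the minimum mean-square distance to a constant, so
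$$
\operatorname{Var}_{k,\vartheta+\tau f}f\ge e^{-|\tau|}\operatorname{Var}_{k,\vartheta}f .
$$
Integrate the derivative along the path $\theta^*\to\theta^*+f\to\theta$, and separately along $\theta^*\to\theta-f\to\theta$. Each path has one segment in direction $f$ and one in direction $u-f$. As $\int_0^1e^{-\tau}d\tau\ge1/2$, we obtain
$$
E_{k,\theta}f-E_{k,\theta^*}f\ge\tfrac12\max\{\operatorname{Var}_{k,\theta^*}f,\ \operatorname{Var}_{k,\theta}f\}.
$$
Let $Q=\max\{f^\top L_t(\theta^*)f,\ f^\top L_t(\theta)f\}$. The spectral assumption and Lemma 4(b) give $Q\ge\lambda sh_s^2/2=16\Lambda_s$. On $\mathcal G$, it follows that
$$
f^\top\nabla\ell_t(\theta)=\sum_{k=1}^t\big(E_{k,\theta}f-E_{k,\theta^*}f\big)-M_t(f)>\frac Q2-\frac Q4-4\Lambda_s\ge0. \qquad ∎
$$

### A.4 Proof of Theorem 1

Work on $\mathcal G$. In part (b), $\nabla\ell_t(\hat\theta_t)=0$. Lemma 5 forces $\hat\theta_t-\theta^*$ to be flat, and Lemma 4(a) gives (1).

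For part (a), let $u$ minimize $\ell_t(\theta^*+u)$ subject to $\operatorname{osc}(u)\le2H_1+1$. A minimizer exists because the objective is shift invariant and the constraint set is compact modulo shifts.

Suppose $u$ is not flat, and take $f$ from Lemma 4(b). Then $\operatorname{osc}(u-\tau f)\le\operatorname{osc}(u)$ for $\tau\in[0,1]$. By Lemma 5, a small $\tau>0$ strictly decreases the objective, which is a contradiction.

Thus $u$ is flat, and $\operatorname{osc}(u)\le2H_1$. The constraint is inactive, so $\theta^*+u$ is a global minimizer by convexity. Since $\lambda_2(L_t(\theta^*))>0$, the comparison graph is connected. Hence $\ell_t$ is strictly convex modulo shifts, which gives uniqueness. Lemma 4(a) again gives (1). ∎

## Appendix B. Proofs for the lower bound (Theorem 2)

All skills in the construction lie in $[0,1]$. We repeatedly use $1/6\le\sigma'\le1/4$ on $[-1,1]$.

### B.1 Proof of Lemma 6

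**Classification.** Fix a candidate of class $z$ and another class $z'\ne z$. Against any anchor, the two winning probabilities $w,w'$ differ by at least $\Delta/6$. Therefore
$$
\sqrt{ww'}+\sqrt{(1-w)(1-w')}\le\sqrt{1-(w-w')^2}\le e^{-\Delta^2/72}.
$$
By successive conditioning, the square root of the Phase 2 likelihood ratio of $z'$ to $z$ has mean at most $e^{-N\Delta^2/72}\le n^{-2}$. Markov's inequality and a union bound show that some candidate is misclassified with probability at most $K/n=o(1)$.

**Phase 1.** The games of the reference player have the same law under both hypotheses. Every other game is a fair coin toss under $\mathbb P_0$.

For a helper, let $\xi=\sigma(Z_i\Delta-x_j)-1/2$, and let $\xi'$ be an independent copy. By (3), $\mathbb E_1\xi=0$, and also $|\xi|\le\Delta/4$. The $\chi^2$ divergence of the helper's $m$ outcomes from fair coins satisfies
$$
1+\chi^2=\mathbb E(1+4\xi\xi')^m\le\mathbb E\,e^{4m\xi\xi'}\le e^{m^2\Delta^4/32},
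$$
where the last step is Hoeffding's lemma. We have $\mathrm{KL}\le\log(1+\chi^2)$ and $m\Delta^2\le2J^3/K^2$. Since the helpers are independent, Phase 1 contributes at most
$$
\frac{Kr\,m^2\Delta^4}{32}=O(n^{-0.08}\log^6n)
$$
to the KL divergence of the outcome law under $\mathbb P_1$ from that under $\mathbb P_0$.

**Phase 2.** Before any game of candidate $i$, the function $x\mapsto\mathbb E_1[\sigma(Z_i\Delta-x)\mid\text{past outcomes}]$ is $1/4$-Lipschitz. It is at least $1/2$ at $x=0$ and at most $1/2$ at $x=D$. The anchors have spacing $\Delta/r$, so the chosen opponent gives a predictive winning probability $w$ with $|w-1/2|\le\Delta/(8r)$.

The KL divergence of this outcome from a fair coin is at most $4(w-1/2)^2\le\Delta^2/(16r^2)$. By the chain rule, Phase 2 contributes at most
$$
\frac{nN\Delta^2}{16r^2}=O(n^{-0.04}\log n).
$$
Pinsker's inequality shows that the outcome laws of the first two phases are at total variation distance $o(1)$.

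**Phase 3.** Under $\mathbb P_1$, if every candidate is correctly classified, all Phase 3 games are between players of equal skill. Replacing these outcomes by independent fair coins therefore changes the law by $o(1)$ in total variation. Under $\mathbb P_0$ they are already independent fair coins. The triangle inequality completes the proof. ∎

### B.2 Proof of Lemma 7

Under $\mathbb P_1$, the classes are independent and the anchors have deterministic skills. Candidates play only against anchors. Hence the posterior of a probe, and therefore its next opponent, depends only on its own past outcomes.

Let $\mathbb Q_z$ be the law of its first $k$ outcomes given $Z_i=z$. Against any anchor, the winning probabilities $w,w'$ for classes $z,z+1$ satisfy
$$
\frac{(w'-w)^2}{w(1-w)}\le\frac{3\Delta^2}{8}.
$$
Successive conditioning and $k\Delta^2\le1$ give
$$
\chi^2(\mathbb Q_{z+1}\,\|\,\mathbb Q_z)\le(1+3\Delta^2/8)^k-1\le k\Delta^2 .
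$$
Let $v_z$ and $s_z^2$ be the mean and variance of $Y$ under $\mathbb Q_z$. By Cauchy–Schwarz, $(v_{z+1}-v_z)^2\le k\Delta^2s_z^2$. Lemma 9 with $\beta=J/K=\Delta/a$ then yields
$$
\operatorname{Var}_\pi(v)\le4ka^2\sum_z\pi_zs_z^2 .
$$
By the triangle inequality and Cauchy–Schwarz,
$$
\begin{aligned}
\sqrt{\operatorname{Var}_\pi(\phi)}&\le\Big(\sum_z\pi_z(\phi_z-v_z)^2\Big)^{1/2}+\Big(4ka^2\sum_z\pi_zs_z^2\Big)^{1/2}\\
&\le\sqrt{1+4ka^2}\,\Big(\sum_z\pi_z\big[(\phi_z-v_z)^2+s_z^2\big]\Big)^{1/2}.
\end{aligned}
$$
The last sum equals $\mathbb E_1(Y-\phi_{Z_i})^2$. ∎

### B.3 Proof of Lemma 8

The event $\mathcal H$ is determined by the outcomes. By Lemma 6, it suffices to work under $\mathbb P_1$.

**Three likely events.** Let $N_1=\lceil e^J/a^2\rceil$. For $k<N_1$ we have $k\Delta^2\le e^JJ^2/K^2\le1$. In particular, $N_1\le N$.

Let $j(i,k)$ be the anchor that probe $i$ faces after $k$ games. Define a positive semidefinite matrix $X_i$, indexed by the anchors, through
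$$
\psi^\top X_i\psi=\sum_{k=0}^{N_1-1}\big(\psi_{rZ_i}-\psi_{j(i,k)}\big)^2 .
$$
These matrices are independent across probes, and $X_i\preceq2N_1I$. Put $\nu=\lceil16\log n\rceil$. Each of the following has probability $1-o(1)$.

1. All candidates are correctly classified. This is Lemma 6.
2. For every $z$, the number of probes of class $z$ lies in $[n'\pi_z/2,\,2n'\pi_z]$. By Chebyshev's inequality and (2), this fails with probability at most $\sum_z4/(n'\pi_z)=o(1)$.
3. $\sum_iX_i\succeq\frac12\sum_i\mathbb E_1X_i-\nu N_1I$. This is Lemma 10.

Assume all three. Fix $f\in\mathbb R^n$ and put $\mathcal E=f^\top\mathcal Lf$. Let $\psi$ be the restriction of $f$ to the anchors, and let $\phi_z=\psi_{zr}$. Shift $f$ so that $\sum_z\pi_z\phi_z=0$, and write $V=\sum_z\pi_z\phi_z^2$.

**Control on the hubs.** Let $\psi'$ be obtained by clipping each entry of $\psi$ to $[\min\phi,\max\phi]$. This preserves the hub values, and $\psi'^\top X_i\psi'\le\psi^\top X_i\psi$. By (2),
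$$
\|\psi'\|_2^2\le\frac{(Kr+1)V}{\pi_{\min}}\le4n^{0.94}V .
$$
For any deterministic vector $\psi'$ with hub values $\phi$, Lemma 7 with $Y=\psi'_{j(i,k)}$ gives
$$
\psi'^\top(\mathbb E_1X_i)\psi'\ge\sum_{k=0}^{N_1-1}\frac{V}{1+4ka^2}\ge\frac{\log(1+4N_1a^2)}{4a^2}\,V\ge\frac{\lambda_*}{4}V .
$$
This is a property of the deterministic matrix $\mathbb E_1X_i$, so it holds for all such vectors simultaneously. Moreover, $\nu N_1=O(n^{0.02}\lambda_*)$. The third event and $n'\ge n/2$ now give
$$
\sum_i\psi^\top X_i\psi\ge\Big(\frac n{16}-O(n^{0.96})\Big)\lambda_*V\ge\frac{n\lambda_*}{20}V .
$$
On the other hand,
$$
\psi^\top X_i\psi\le2N_1(f_i-\phi_{Z_i})^2+2\sum_{k<N_1}(f_i-\psi_{j(i,k)})^2 .
$$
Probe $i$ plays $N\ge N_1$ games against hub $Z_i$ in Phase 3. The right side is therefore at most twice the contribution of this probe's games to $\mathcal E$. Distinct probes have distinct games, so
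$$
V\le\frac{40\,\mathcal E}{n\lambda_*}. \tag{4}
$$

**Control on all players.** Assign each player $i$ to a hub $z(i)$. A candidate is assigned to its class, a non-hub anchor to its helper's class, the reference player to hub $0$, and a hub to itself.

Each candidate, and the reference player, plays at least $m$ games against its hub. Each non-hub anchor plays $m$ games against its helper. For these anchors we use $(x+y)^2\le2x^2+2y^2$ along the path through the helper. Summing over players gives
$$
\sum_i(f_i-\phi_{z(i)})^2\le\frac{3\mathcal E}{m}\le\frac{3\mathcal E}{\lambda_*}.
$$
At most $2n'\pi_z+4r\le3n\pi_z$ players are assigned to hub $z$, where we used (2). Hence, by (4),
$$
\|f\|_2^2\le\frac{6\mathcal E}{\lambda_*}+6nV\le\frac{246\,\mathcal E}{\lambda_*}.
$$
Every vector has a shift that satisfies this inequality, so $\lambda_2(\mathcal L)\ge\lambda_*/250$. Finally, (2) and (4) give
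$$
(\phi_K-\phi_0)^2\le\frac{2V}{\pi_{\min}}\le\frac{160\,\mathcal E}{n^{0.78}\lambda_*},
$$
which is the resistance bound. ∎

### B.4 Proof of Theorem 2

For $\theta\in[0,1]^n$ we have $L_T(\theta)\succeq\mathcal L/6$. On $\mathcal H$, using $1/\lambda_*=D^2/J^3$, it follows that
$$
\lambda_2(L_T(\theta))\ge\frac{\lambda_*}{1500}=\lambda,\qquad n^{1/3}\sqrt{R_{12}(L_T(\theta))}\le \frac D2 . \tag{5}
$$
Write $\mathbb P_\theta$ for the law of the data when the skills are $\theta$. Call a skill vector $\theta$ in the support of $\mathbb P_1$ *typical* if $\mathbb P_\theta(\mathcal H)\ge0.99$ and its class counts satisfy the second event in Appendix B.3. By Lemma 8 and Markov's inequality, typical vectors have prior probability $1-o(1)$. By (5), they are admissible, and so is $\theta^0$.

Let $B$ be any event determined by the data and the estimator's randomness. If $\mathbb P_0(B)>1/2$, Lemma 6 gives $\mathbb P_1(B)\ge1/2-o(1)$. Consequently,
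$$
\text{either }\ \mathbb P_0(B^c)\ge\tfrac12,\quad\text{or }\ \mathbb P_\theta(B)\ge0.4\ \text{ for some typical }\theta. \tag{6}
$$

For part (a), let $q=\min\{p,J\}\ge1$. Summing geometric series shows that, for $Z\sim\pi$,
$$
\pi(Z\Delta\le qa/3)\ge1-e^{-q/3}\ge\frac14,\qquad \pi(Z\Delta\ge2qa/3)\ge e^{-J/K}\big(e^{-2q/3}-e^{-J}\big)\ge\frac{e^{-q}}4 .
$$
For typical $\theta$, each of these two skill ranges therefore contains at least $ne^{-q}/16$ probes. Any real number is at distance at least $qa/6$ from one of the two ranges. Since $\theta^0$ vanishes on the probes,
$$
\|\theta-\theta^0\|_{[p]}\ge\frac{qa}6\Big(\frac{e^{-q}}{16}\Big)^{1/p}\ge\frac{qa}{300}.
$$
Apply (6) with $B=\{\|\tilde\theta-\theta^0\|_{[p]}<qa/600\}$. In either case, the error is at least $qa/600$ with probability at least $0.4$.

For part (b), let $B$ be the event that the reference player is ranked first. Under $\theta^0$, every other player is $D/2$ below the best. Under a typical $\theta$, the reference player is $D/2$ below hub $K$. So (6) gives a shortfall of at least $D/2$ with probability at least $0.4$.

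For part (c), let $B=\{\tilde\theta_1-\tilde\theta_2<D/2\}$. The true difference is $0$ under $\theta^0$ and $D$ under a typical $\theta$. By (6), the error is at least $D/2$ with probability at least $0.4$. Intersecting with $\mathcal H$ and using (5) leaves probability at least $0.39$. ∎

**Value of the constant in Theorem 2.** We have $q\ge\min\{p,\log n\}/50$, $a=\sqrt{\log(n)/(75000\lambda)}$, and $D=Ja$. Hence $\mathfrak c=10^{-7}$ suffices in parts (a) and (b). We have not optimized $\mathfrak c$ or $n_0$.

## Appendix C. Auxiliary Lemmas

The first lemma is a standard Poincaré inequality for the truncated geometric distribution.

**Lemma 9.** *Let $\beta>0$ and $\pi_z\propto e^{-\beta z}$ on $\{0,\dots,K\}$. For every $v\in\mathbb R^{K+1}$,*
$$
\operatorname{Var}_\pi(v)\le\frac4{\beta^2}\sum_{z=0}^{K-1}\pi_z(v_{z+1}-v_z)^2 .
$$

*Proof.* Put $d_z=\sqrt{\pi_z}\,|v_{z+1}-v_z|$. Then $\sqrt{\pi_z}\,|v_z-v_0|\le\sum_{l=1}^ze^{-\beta l/2}d_{z-l}$. Since $\sum_{l\ge1}e^{-\beta l/2}\le2/\beta$, Minkowski's inequality gives $\sum_z\pi_z(v_z-v_0)^2\le4\beta^{-2}\sum_zd_z^2$. The left side is at least $\operatorname{Var}_\pi(v)$. ∎

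The second lemma uses the following form of the matrix Chernoff bound [27, Theorem 1.1]. If $Y_i$ are finitely many independent $d\times d$ matrices with $0\preceq Y_i\preceq bI$ and $\sum_i\mathbb EY_i=I$, then
$$
\mathbb P\Big(\lambda_{\min}\Big(\sum_iY_i\Big)\le\frac12\Big)\le d\,e^{-1/(8b)} .
$$

**Lemma 10.** *Let $X_i$ be finitely many independent $d\times d$ matrices with $0\preceq X_i\preceq bI$, and let $\nu\ge1$ be an integer. With probability at least $1-de^{-\nu/8}$,*
$$
\sum_iX_i\succeq\frac12\sum_i\mathbb EX_i-\frac{\nu b}2I .
$$

*Proof.* Append $\nu$ deterministic matrices equal to $bI$, and put $W=\sum_i\mathbb EX_i+\nu bI$. After conjugation by $W^{-1/2}$, the expectations sum to $I$ and each summand is at most $I/\nu$. The matrix Chernoff bound gives $\sum_iX_i+\nu bI\succeq W/2$ with the stated probability. Rearranging proves the claim. ∎
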